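# A Short Proof of the Normal and Gamma Approximations for Markov Chain Word Statistics from NGS Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Next generation sequencing (NGS) reads overlap, so the same position of a genome can contribute to a word count several times. Ren et al. (2015) found that a single factor, the effective coverage, describes how this affects the usual statistics for the order of a Markov chain (MC). After rescaling by this factor, the single-word statistic is asymptotically standard normal and the Pearson statistic is asymptotically chi-square.

We give a short proof of their theorem. An algebraic identity writes each word residual as a weighted sum of martingale differences plus a negligible term. The covariance matrix of these sums is an orthogonal projection, whose diagonal gives the normal limit and whose rank gives the degrees of freedom.

No limit theorem for word counts or for martingales is quoted, and the regions of constant coverage are never analysed separately. The argument also removes a restriction on the number of reads that the original proof uses.

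## 1 Introduction

Alignment-free methods compare genomes through the differences between observed and expected word counts. The expected counts usually come from a MC. When the genome has not been assembled, the order of this MC must be inferred from the reads.

For one long sequence over an alphabet $\mathcal A$ of size $L$, the problem is classical. Write a $k$-word as $\mathbf w=a\mathbf ub$, where $a,b$ are letters and $\mathbf u$ has length $k-2$. Let $N_{\mathbf w}$ be its count, and let a dot denote summation over a letter. Under a MC of order $k-2$, the fitted count and the estimated variance of the residual are

$$
E_{\mathbf w}=\frac{N_{a\mathbf u\cdot}\,N_{\cdot\mathbf ub}}{N_{\cdot\mathbf u\cdot}},\qquad
\hat\sigma_{\mathbf w}^2=E_{\mathbf w}\Big(1-\frac{N_{a\mathbf u\cdot}}{N_{\cdot\mathbf u\cdot}}\Big)\Big(1-\frac{N_{\cdot\mathbf ub}}{N_{\cdot\mathbf u\cdot}}\Big). \tag{1}
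$$

The two statistics of interest are

$$
S_k=\sum_{\mathbf w\in\mathcal A^k}\frac{(N_{\mathbf w}-E_{\mathbf w})^2}{E_{\mathbf w}},\qquad
Z_{\mathbf w}=\frac{N_{\mathbf w}-E_{\mathbf w}}{\hat\sigma_{\mathbf w}}. \tag{2}
$$

The chi-square limit of $S_k$ goes back to Hoel (1954); Anderson and Goodman (1957) and Billingsley (1961) develop the analogy with contingency tables. For the normal limit of $Z_{\mathbf w}$, see Prum et al. (1995) and Reinert et al. (2000, 2005).

Word counts in NGS reads were studied by Zhai et al. (2012). Ren et al. (2015) then obtained the limits of both statistics in (2) for read data; their theorem is reviewed in Ren et al. (2018). The only proof known to us is the original one. It divides the genome into regions of constant coverage and applies two limit theorems for a single sequence to each region (Reinert et al., 2005, Theorem 6.4.2 and Section 6.6.1). It compares the pooled fitted count with the sum of the regional ones, assuming that a genome of length $G$ has only $o(\sqrt G)$ reads. It then treats the regions as independent because their dependence is weak, and combines them using a factorization of the limiting covariance matrix and a pseudo-inverse.

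In this paper coverage is simply a weight attached to each position. A martingale difference remains one when multiplied by a weight, so the whole genome can be handled at once, however the regions interleave. The only fact about MCs that we import is geometric convergence to stationarity.

The tools are standard. Martingales were applied to word counts by Prum et al. (1995); see also Reinert et al. (2000). Our characteristic function estimate is an elementary case of the usual argument for the martingale central limit theorem (Brown, 1971; Hall and Heyde, 1980). Much more general results on weighted sums are in Peligrad and Utev (1997) and Peligrad and Sang (2011). Our contribution is the short route from these ideas to the NGS theorem.

The "Methods" section sets up the model and states the theorem. The "Results" section deals with two points in its formulation, namely the ends of the reads and infinitely many regions. A brief discussion follows. The complete proof of the theorem is Section A of the Supplementary Materials, and it does not depend on the "Results" section.

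## 2 Methods

### 2.1 A MC sequence observed through reads

Fix $k\ge2$ and $L\ge2$. Let $X_1,X_2,\dots$ be a homogeneous MC of order $k-2$ on $\mathcal A$ under which every $k$-word has positive probability. Thus the probability $p_{\mathbf u}(b)$ that $b$ follows $\mathbf u$ is always positive. The initial distribution is arbitrary. We write $P_{\mathbf v}$ for the stationary probability of a word $\mathbf v$. If $k=2$, then $\mathbf u$ is empty and $P_{\mathbf u}=1$.

The genome is $X_1\cdots X_G$, and $M$ reads of length $\beta\ge k$ are taken at given locations. The locations, $M$ and $\beta$ may all depend on $G$. Random locations that are independent of the genome are handled by conditioning on them.

A read contains $m=\beta-k+1$ words of length $k$, which start at its first $m$ positions. Let $c_t$ be the number of reads whose first $m$ positions include position $t$ of the genome, and let $W_t=X_t\cdots X_{t+k-1}$. The count of $\mathbf w$ in the reads is

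$$
N^R_{\mathbf w}=\sum_t c_t\,\mathbf 1\{W_t=\mathbf w\}.
$$

Define $E^R_{\mathbf w}$, $\hat\sigma^R_{\mathbf w}$, $S^R_k$ and $Z^R_{\mathbf w}$ by (1) and (2), with $N^R$ in place of $N$. The denominators are positive with probability tending to one, so the values assigned otherwise do not matter.

**Theorem 1** (Ren et al., 2015). *Let the genome be partitioned into regions, not necessarily contiguous, with $c_t=r_i$ throughout the $i$-th region, where the $r_i$ are fixed and not all zero. Suppose that the size $G_i$ of the $i$-th region satisfies $G_i/G\to f_i>0$. If there are infinitely many regions, suppose also that limit and sum can be interchanged:*

$$
\sum_i r_i^2\,G_i/G\ \to\ \sum_i r_i^2f_i<\infty. \tag{3}
$$

*Put $d=\sum_i r_i^2f_i\big/\sum_i r_if_i$. Then the following limits hold in distribution as $G\to\infty$.*

*a) $Z^R_{\mathbf w}/\sqrt d\to N(0,1)$ for every $k$-word $\mathbf w$.*

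*b) $S_k^R/d\to\chi^2_{df_k}$, where $df_k=(L-1)^2L^{k-2}$. That is, the limit law of $S^R_k$ is gamma with shape $df_k/2$ and scale $2d$.*

The original statement does not mention (3). Its proof is written for finitely many regions, where (3) is automatic. Section 3.2 shows that for infinitely many regions the conclusion can fail without it.

### 2.2 Homogeneous sampling of the reads

Consider the model of Lander and Waterman (1988) with $\beta$ fixed. The numbers of reads starting at the possible positions are independent Poisson variables with mean $c/m$, independent of the genome. Away from the two ends, the $c_t$ along each residue class modulo $m$ are then independent Poisson variables with mean $c$.

By the strong law of large numbers, the hypotheses of Theorem 1, including (3), hold almost surely with $r_i=i$ and $f_i=e^{-c}c^i/i!$ for $i\ge0$. Conditioning on the read locations gives both limits with $d=(c^2+c)/c=c+1$, the value found by Ren et al. (2015).

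## 3 Results

### 3.1 The effect of the ends of the reads

Formula (1) counts words of length $k-1$ and $k-2$ as parts of the observed $k$-words. With this definition Theorem 1 needs no condition on the read length. The shorter words could also be counted directly, which changes their counts at the ends of each read. Ren et al. (2015) neglect such edge effects, taking $k$ to be small relative to $\beta$. The next statement makes this precise; it is proved in Section B of the Supplementary Materials.

**Proposition 1.** *Under the hypotheses of Theorem 1, both conclusions remain true if each shorter word $\mathbf v$ in (1) is counted*

*a) at the first $m$ starting positions of every read, provided that $\beta\to\infty$; or*

*b) at all $\beta-|\mathbf v|+1$ starting positions of every read, provided that $\beta^4/G\to\infty$.*

*Under rule a) the conclusion can fail for any fixed $\beta$. Under rule b) the stated condition is necessary.*

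Since $Mm/G$ has a positive limit, the assumption $M=o(\sqrt G)$ of the original proof forces $\beta^2/G\to\infty$. It therefore implies both conditions.

### 3.2 The effect of a small region with very high coverage

To see why (3) is needed, take $\beta=k$, so that the $c_t$ can be prescribed freely. Start with a typical realization of the model in Section 2.2, and reset $c_t$ to $\lfloor G^{1/4}\rfloor$ for $t\le\sqrt G$. No $f_i$ changes, so the formula for $d$ still gives $c+1$. However,

$$
\frac1G\sum_tc_t\to c,\qquad \frac1G\sum_tc_t^2\to c^2+c+1,\qquad \max_tc_t=o(\sqrt G).
$$

The proof in Section A now gives both limits with the factor $c+1+1/c$. Hence they fail with the factor $c+1$.

## 4 Discussion

The proof explains the form of the effective coverage. Martingale differences are uncorrelated, so the variance of a residual scales with $\sum_tc_t^2$, while the fitted count scales with $\sum_tc_t$. Their ratio plays the same role as a design effect in survey sampling (Rao and Scott, 1981).

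If $d$ is replaced by this ratio, the proof needs only $\max_tc_t^2/\sum_tc_t^2\to0$, and so it also allows the sequencing depth to grow with $G$. Taking all weights equal to one recovers the classical limits of $S_k$ and $Z_{\mathbf w}$.

As in the original theorem, $k$ is fixed, the reads are free of errors, and their locations do not depend on the sequence. Sampling that depends on GC content is not covered, because the weights would then depend on the letters being counted.

# Supplementary Materials

## A Proof of Theorem 1

We drop the superscript $R$. For a real function $f$ on $\mathcal A^k$, write $\pi(f)=\sum_{\mathbf w}P_{\mathbf w}f(\mathbf w)$. Put

$$
n=\sum_tc_t,\qquad s^2=\sum_tc_t^2.
$$

The hypotheses on the regions are used only through

$$
s^2/n\to d,\qquad \max_tc_t/s\to0. \tag{4}
$$

For finitely many regions (4) is clear, since $n/G\to\sum r_if_i$, $s^2/G\to\sum r_i^2f_i$, and the $c_t$ are bounded. For infinitely many, (3) shows that the tail $\sum_{i>B}r_i^2G_i/G$ has an arbitrarily small limit when $B$ is large. This tail bounds $\sum_{i>B}r_iG_i/G$, and it bounds $c_t^2/G$ on every region $i>B$. So the same two limits hold and $\max_tc_t^2=o(G)$, which gives (4).

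Since $s^2\le n\max_tc_t$, we also have $s/n\to0$.

**Lemma 1.** *Let $\alpha_1,\dots,\alpha_T$ be real numbers and let $f,h$ be real functions on $\mathcal A^k$. The implied constants below do not depend on $T$ or on the $\alpha_t$.*

*a) We have*
$$
\mathbb E\Big(\sum_t\alpha_t\big(f(W_t)-\pi(f)\big)\Big)^2=O\Big(\sum_t\alpha_t^2\Big).
$$

*b) Suppose that $\sum_bp_{\mathbf u}(b)h(a\mathbf ub)=0$ for all $a,\mathbf u$, and that $\sum_t\alpha_t^2=1$. With $\delta=\max_t|\alpha_t|$,*
$$
\mathbb E\exp\Big(\mathrm i\sum_t\alpha_th(W_t)\Big)=e^{-\pi(h^2)/2}+O(\delta).
$$

**Proof of Lemma 1.** For a), assume that $\pi(f)=0$. The finite chain $(W_t)$ can pass from any state to any state in $k$ steps. Its law therefore converges to the stationary law geometrically fast, uniformly in the starting state (Levin et al., 2009, Theorem 4.9). Conditioning on the earlier of the two words gives $\mathbb E f(W_j)f(W_t)=O(\rho^{|t-j|})$ for some $0<\rho<1$. Now expand the square and use $2|\alpha_j\alpha_t|\le\alpha_j^2+\alpha_t^2$.

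For b), let $g(a\mathbf ub)=\sum_{b'}p_{\mathbf u}(b')h(a\mathbf ub')^2$. This function does not depend on $b$, and $\pi(g)=\pi(h^2)$. Define

$$
Y_j=\sum_{t\le j}\alpha_th(W_t),\qquad V_j=\sum_{t\le j}\alpha_t^2g(W_t),\qquad Q_j=e^{\mathrm iY_j+V_j/2}.
$$

Since $0\le V_j\le\max g$, the $Q_j$ are uniformly bounded. Condition on $X_1,\dots,X_{j+k-2}$, the letters before the last letter of $W_j$. Then $Q_{j-1}$ and $g(W_j)$ are known, while $h(W_j)$ has mean $0$ and second moment $g(W_j)$. By Taylor's formula, the conditional mean of $Q_j$ is

$$
Q_{j-1}\,e^{\alpha_j^2g(W_j)/2}\Big(1-\tfrac12\alpha_j^2g(W_j)+O(|\alpha_j|^3)\Big)=Q_{j-1}+O(|\alpha_j|^3).
$$

Taking expectations and summing over $j$ gives $\mathbb EQ_T=1+O(\delta)$.

Part a), with weights $\alpha_t^2$, gives $\mathbb E|V_T-\pi(h^2)|=O(\delta)$, because $\sum_t\alpha_t^4\le\delta^2$. As $V_T$ is bounded, replacing it by $\pi(h^2)$ changes $\mathbb EQ_T$ by $O(\delta)$. Hence $e^{\pi(h^2)/2}\,\mathbb Ee^{\mathrm iY_T}=1+O(\delta)$. $\square$

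**Proof of Theorem 1.** Put $q_{\mathbf u}(a)=P_{a\mathbf u}/P_{\mathbf u}$. Then

$$
P_{a\mathbf ub}=P_{\mathbf u}\,q_{\mathbf u}(a)\,p_{\mathbf u}(b). \tag{5}
$$

In other words, under the stationary law the two end letters of a $k$-word are independent given its middle $\mathbf u$, with laws $q_{\mathbf u}$ and $p_{\mathbf u}$.

Fix $\mathbf w=a\mathbf ub$, abbreviate $q=q_{\mathbf u}(a)$ and $p=p_{\mathbf u}(b)$, and define

$$
h_{\mathbf w}(a'\mathbf u'b')=P_{\mathbf w}^{-1/2}\,\mathbf 1\{\mathbf u'=\mathbf u\}\,\big(\mathbf 1\{a'=a\}-q\big)\big(\mathbf 1\{b'=b\}-p\big).
$$

We have the exact identity

$$
N_{\mathbf w}-E_{\mathbf w}=\sqrt{P_{\mathbf w}}\sum_tc_t\,h_{\mathbf w}(W_t)-\frac{(N_{a\mathbf u\cdot}-qN_{\cdot\mathbf u\cdot})(N_{\cdot\mathbf ub}-pN_{\cdot\mathbf u\cdot})}{N_{\cdot\mathbf u\cdot}}. \tag{6}
$$

Indeed, the first term on the right expands to $N_{\mathbf w}-pN_{a\mathbf u\cdot}-qN_{\cdot\mathbf ub}+pqN_{\cdot\mathbf u\cdot}$. The fraction expands to the same expression with $E_{\mathbf w}$ in place of $N_{\mathbf w}$.

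By Lemma 1a), every $k$-word satisfies $N_{\mathbf w}=nP_{\mathbf w}+O_p(s)$. Both factors in the numerator in (6) are therefore $O_p(s)$, and the fraction is $O_p(s^2/n)=o_p(s)$. Also $E_{\mathbf w}/n\to P_{\mathbf w}$ in probability by (5), so $dE_{\mathbf w}/s^2\to P_{\mathbf w}$ by (4). Thus

$$
U_{\mathbf w}:=\frac{N_{\mathbf w}-E_{\mathbf w}}{\sqrt{dE_{\mathbf w}}}=(1+o_p(1))\sum_t\frac{c_t}{s}\,h_{\mathbf w}(W_t)+o_p(1).
$$

Because of its last factor, each $h_{\mathbf w}$ satisfies the hypothesis of Lemma 1b), and so does every linear combination of these functions. Apply the lemma with $\alpha_t=c_t/s$. By (4), Lévy's continuity theorem and Slutsky's lemma, the vector $U=(U_{\mathbf w})$ converges in distribution to $N(0,\Sigma)$, where $\Sigma_{\mathbf w\mathbf w'}=\pi(h_{\mathbf w}h_{\mathbf w'})$.

An entry of $\Sigma$ is zero if the two words have different middles. For a common middle $\mathbf u$, the independence in (5) gives

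$$
\Sigma_{a\mathbf ub,\,a'\mathbf ub'}=\Big(\mathbf 1\{a=a'\}-\sqrt{q_{\mathbf u}(a)q_{\mathbf u}(a')}\Big)\Big(\mathbf 1\{b=b'\}-\sqrt{p_{\mathbf u}(b)p_{\mathbf u}(b')}\Big). \tag{7}
$$

For part a), note that $\Sigma_{\mathbf w\mathbf w}=(1-q)(1-p)>0$. By (1), this is also the limit in probability of $\hat\sigma_{\mathbf w}^2/E_{\mathbf w}$. Hence

$$
Z_{\mathbf w}/\sqrt d=U_{\mathbf w}\sqrt{E_{\mathbf w}}\big/\hat\sigma_{\mathbf w}\to N(0,1).
$$

For part b), each factor in (7) is an entry of a matrix $I-xx^{\mathsf T}$ with $x$ a unit vector in $\mathbb R^L$. Such a matrix is an orthogonal projection of rank $L-1$. Each of the $L^{k-2}$ diagonal blocks of $\Sigma$ is a Kronecker product of two of them, so $\Sigma$ is an orthogonal projection of rank $(L-1)^2L^{k-2}=df_k$. An $N(0,\Sigma)$ vector is therefore a standard normal vector in a subspace of dimension $df_k$, and

$$
S_k/d=\|U\|^2\to\chi^2_{df_k}. \qquad\square
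$$

## B Proof of Proposition 1

We keep the notation of Section A; both $n=mM$ and $s^2$ are of exact order $G$. Let $e_t$ be the number of reads starting at $t$. Since $c_t=e_t+\dots+e_{t-m+1}$ has nonnegative terms, $s^2\ge m\sum_te_t^2$.

For a shorter word $\mathbf v$, let $K_j$ be the number of reads in which $\mathbf v$ starts at the $j$-th position. Lemma 1a), with the shifted $e_t$ as weights, gives $K_j=MP_{\mathbf v}+O_p(s/\sqrt m)$, with a second moment bound that does not depend on $j$.

The count $N_{\mathbf v}$ used in (1) is $K_1+\dots+K_m$ or $K_2+\dots+K_{m+1}$. Rule a) exchanges at most one term for another, and rule b) adds $\ell=k-|\mathbf v|$ terms. Put $\ell=0$ under rule a), and mark the modified quantities with a tilde. As $N_{\mathbf v}=mMP_{\mathbf v}+O_p(s)$, we obtain

$$
\tilde N_{\mathbf v}=(1+\ell/m)N_{\mathbf v}+O_p(s/\sqrt m).
$$

Substitution in (1) gives

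$$
\tilde E_{\mathbf w}=(1+\kappa)E_{\mathbf w}+O_p(s/\sqrt m), \tag{8}
$$

where $\kappa=0$ under rule a), while under rule b)

$$
\kappa=\frac{(1+1/m)^2}{1+2/m}-1=\frac1{m(m+2)}.
$$

If $m\to\infty$, the denominators in (2) change by factors $1+o_p(1)$, and each residual decreases by $\kappa E_{\mathbf w}+o_p(s)$. Under rule b), $\kappa E_{\mathbf w}/s$ is of exact order $\sqrt G/m^2$ in probability. This proves that the conditions in a) and b) are sufficient.

Suppose that the condition in b) fails. Pass to a subsequence on which $\sqrt G/m^2$ is bounded away from zero and either $m\to\infty$ or $m$ is constant. In the first case, $\tilde Z_{\mathbf w}$ is an asymptotically centred normal variable minus a quantity bounded away from zero. In the second, (8) lowers the residual by an amount of order $G$ while its denominator remains of order $\sqrt G$, so $\tilde Z_{\mathbf w}\to-\infty$ in probability. Either way, the limit in Theorem 1a) fails.

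Finally, consider rule a) with $\beta$ fixed. Take $k=2$, independent uniform letters, and disjoint reads tiling the genome, so that $d=1$. With $p=1/L$,

$$
\tilde E_{ab}-E_{ab}=(p+o_p(1))\sum_{\text{reads}}\big(\mathbf 1\{\text{first letter}=b\}-\mathbf 1\{\text{last letter}=b\}\big).
$$

Each summand has variance $2p(1-p)$. It is uncorrelated with the contribution of the same read to the linear term in (6), which has variance $mp^2(1-p)^2$. The reads are independent, so by the classical central limit theorem $\tilde Z_{ab}$ has a normal limit with variance $1+2/(m(L-1))\ne d$. $\square$
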